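# Immobile Indices That Make a Linear Copositive Problem Semidefinite

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which sets of immobile indices force a feasible linear copositive problem of order $p$ to be semidefinite, in the sense that its feasible set is a projection of a spectrahedron. Let $d$ be the least dimension of a Euclidean space in which the normalized immobile index set embeds topologically. We prove that the copositive constraint can be replaced by finitely many linear constraints and copositive constraints of order at most $p-1-d$. For $d\ge p-5$ this gives a semidefinite reformulation and a semidefinite optimality criterion that needs no constraint qualification. The threshold $p-5$ is sharp. We also give a more general sufficient condition and prove that it is necessary when $p\le 6$, and for every $p$ when the immobile set is a union of convex sets with disjoint supports. Finally, we determine all semidefinite representable faces of the copositive cones of orders five and six. For arbitrary immobile sets and $p\ge7$ the classification remains open.

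**Keywords** Copositive programming · Semidefinite programming · Normalized immobile index set · Spectrahedral shadow · Faces of the copositive cone

**Mathematics Subject Classification (2020)** 90C25 · 90C22 · 90C46 · 15B48

## 1 Introduction

Let $\mathcal S^p$ be the space of real symmetric matrices of order $p$, and let

$$\mathcal{COP}^p:=\{A\in\mathcal S^p:\ t^\top At\ge 0\ \ \forall t\in\mathbb R^p_+\}.$$

This cone contains the cone $\mathcal{SPN}^p$ of sums of a positive semidefinite and an entrywise nonnegative matrix. We study problems of the form

$$\min_{x\in\mathbb R^n}c^\top x\quad\text{s.t.}\quad \mathcal A(x):=A_0+\sum_{m=1}^n x_mA_m\in\mathcal{COP}^p. \tag{1}$$

An index $t\geq 0$ is *immobile* if $t^\top\mathcal A(x)t=0$ for all feasible $x$. Kostyukova, Tchemisova and Dudina [12] proved that the normalized immobile indices form a finite union of polytopes. They used the vertices of its convex hull to obtain an optimality criterion without constraint qualifications (CQs). Their example has order five and a segment of immobile indices. They remark that it does not reduce to semidefinite programming (SDP), because some of its optimal matrices lie outside $\mathcal{SPN}^5$.

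That argument rules out replacing $\mathcal{COP}^5$ by $\mathcal{SPN}^5$. Nevertheless, the example is equivalent to an SDP problem with three blocks of order three, and the reason is its segment of immobile indices. This suggests the question of the present paper: *which immobile index sets force a copositive problem to be a semidefinite one?*

For problems without immobile indices the answer is known. Diananda [4] proved that $\mathcal{COP}^p=\mathcal{SPN}^p$ for $p\le4$. Bodirsky, Kummer and Thom [2] proved that $\mathcal{COP}^p$ has no semidefinite representation for $p\ge5$; see [13] for symmetric cones. Semidefinite descriptions are available for copositive matrices of order five with unit diagonal [6], with certain sparsity patterns [14], or with ordered off-diagonal entries [1]. The closest result on prescribed zeros is due to Hildebrand [9], who described in semidefinite terms the faces defined by $p$ zeros with circulant supports of size $p-2$. We know of no earlier criterion applicable to arbitrary zero sets, and of no classification of the representable faces in any order $p\geq 6$.

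We show that the topology of the immobile set can be enough to decide the question. A feasible problem is semidefinite in each of the following cases:

- $p=5$ and the normalized immobile index set is nonempty;
- $p=6$ and this set has at least two points;
- $p=7$ and it contains a simple closed curve or a Y-shaped tree;
- $p=8$ and it is not planar.

We then prove converse statements. For instance, a nonempty convex immobile set forces a semidefinite representation exactly when it has codimension at most four in the index simplex or contains a point with at most one zero component.

Two elementary reductions that we use are known. One removes a vector $u\geq0$ with $Au\ge0$ from a test vector (see Dickinson [5]); together with [4], it already yields the case $p=5$. The other moves a test vector along a direction of nonpositive curvature (cf. [3, 10]). The new observation is that differences of immobile indices give such directions for all feasible solutions at once, and that topology forces these differences to have small supports. The negative results combine the theorem of [2] with the extreme rays found in [8] and the completion technique of [10].

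Section 2 states the problem and studies the coordinate projections of the immobile set. Section 3 contains the reformulations and the optimality criterion, and Section 4 the converse results. Examples are given in Section 5 and an open case in Section 6.

## 2 Linear Copositive Problems and Their Immobile Sets

### 2.1 Problem Statement and an Equivalent Conic Formulation

Put $P:=\{1,\dots,p\}$ and $T:=\{t\in\mathbb R^p_+:\mathbf e^\top t=1\}$, where $\mathbf e$ is the vector of ones. The standard basis vectors are $e_i$, and $A\bullet B$ is the trace inner product. For $S\subseteq P$, let $A_S$ be the corresponding principal submatrix and $\mathbb R^S$ the space of vectors supported in $S$.

We assume throughout that the feasible set $X$ of (1) is nonempty. The normalized immobile index set is

$$T_{im}:=\{t\in T:\ t^\top\mathcal A(x)t=0\ \ \forall x\in X\}.$$

A set is *semidefinite representable* (SDR) if it is a linear image of the solution set of a linear matrix inequality. Affine images, affine preimages, finite intersections and finite Minkowski sums preserve this property.

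For a nonempty set $\mathcal Q\subseteq\mathcal{COP}^p$, let $Z(\mathcal Q)$ be the set of all $t\in T$ with $t^\top At=0$ for every $A\in\mathcal Q$. We call a set $Z$ of this form an *immobile set* and associate with it the face

$$F(Z):=\{A\in\mathcal{COP}^p:\ u^\top Au=0\ \ \forall u\in Z\}.$$

Since $\mathcal Q\subseteq F(Z)$, we have $Z(F(Z))=Z$. We say that $Z$ is *SDP-forcing* if $X$ is SDR for every problem (1) with $T_{im}=Z$.

**Proposition 1** *Every immobile set $Z$ equals $T_{im}$ for some problem (1). It is SDP-forcing iff $F(Z)$ is SDR.*

*Proof* If $\mathcal A$ is a linear map onto the span of $F(Z)$, then $\mathcal A(X)=F(Z)$ and $T_{im}=Z$. This proves the first claim and the necessity in the second. For sufficiency, note that $T_{im}=Z$ implies $X=\mathcal A^{-1}(F(Z))$. □

By [12, Lemma 1], $\operatorname{conv}Z$ is a polytope, possibly empty. Its vertices belong to $Z$, and we denote them by $\tau(j)$, $j\in J$.

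### 2.2 Known Results Used in the Proofs

The first- and second-order conditions for a minimum show that, for $A\in\mathcal{COP}^p$ and $u\ge0$,

$$u^\top Au=0\quad\Longrightarrow\quad Au\ge0\ \text{ and }\ A_{\operatorname{supp}u}\succeq0. \tag{2}$$

We also use the following results.

**(K1)** [4] For $m\le4$, $\mathcal{COP}^m=\mathcal{SPN}^m$. Dually, a matrix of order $m\le 4$ is completely positive iff it is positive semidefinite and nonnegative.

**(K2)** [2] The cone $\mathcal{COP}^5$ is not SDR.

**(K3)** [8] Let $H(\theta)\in\mathcal S^5$ have unit diagonal and, with indices modulo 5,

$$H_{i,i+1}=-\cos\theta_i,\qquad H_{i,i+2}=\cos(\theta_i+\theta_{i+1}).$$

Let $\mathcal G$ consist of the matrices $DH(\theta)D$, where $D$ is a positive diagonal matrix and either $\theta=0$, or $\theta>0$ and $\sum_i\theta_i<\pi$. Then $\mathcal G\subset\mathcal{COP}^5$. Up to a permutation of coordinates, every extreme ray of $\mathcal{COP}^5$ outside $\mathcal{SPN}^5$ is generated by an element of $\mathcal G$.

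**(K4)** [7, 11] Let $F$ be a face of $\mathcal{COP}^p$, let $\tau(j)$, $j\in J$, be the vertices of $\operatorname{conv}Z(F)$, and put $M(j):=\{k:(A\tau(j))_k=0\ \forall A\in F\}$. Then

$$F=\{A\in\mathcal{COP}^p:\ (A\tau(j))_k=0\ \ \forall k\in M(j),\ j\in J\}.$$

In particular, $F$ is the intersection of $F(Z(F))$ with a subspace, and $Z(F)\neq\emptyset$ if $F$ is proper.

**(K5)** [12, Theorem 3] Let $Z=T_{im}$. A point $x^0\in X$ is optimal iff

$$\Omega\bullet A_m=c_m,\quad m=1,\dots,n,\qquad \Omega\bullet\mathcal A(x^0)=0 \tag{3}$$

for some $\Omega=W+\sum_{j\in J}(\tau(j)\lambda(j)^\top+\lambda(j)\tau(j)^\top)$ with $W$ completely positive and all $\lambda(j)\ge0$.

### 2.3 Free Sets and the Topology of the Immobile Set

Fix an immobile set $Z$ and put $R:=\{\alpha u:\alpha\ge0,\ u\in Z\}\cup\{0\}$. Let $L(j)$ be the union of the supports of all $u\in Z$ with $\operatorname{supp}\tau(j)\subseteq\operatorname{supp}u$. Define the polyhedral cone

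$$\mathcal L:=\{A\in\mathcal S^p:\ A\tau(j)\ge0,\ \ (A\tau(j))_k=0\ \ \forall k\in L(j),\ j\in J\}.$$

Its dual cone is

$$\mathcal L^*=\Big\{\sum_{j\in J}\big(\tau(j)\lambda(j)^\top+\lambda(j)\tau(j)^\top\big):\ \lambda_k(j)\ge0\ \ \forall k\notin L(j),\ j\in J\Big\}.$$

**Proposition 2** *We have $F(Z)\subseteq\mathcal L$. For $A\in\mathcal L$ and $u,v\in R$,*

$$Au\ge0,\qquad u^\top Au=0,\qquad (u-v)^\top A(u-v)\le0. \tag{4}$$

*Moreover, if $u,v\in R$ and $u-v\ge0$, then $u-v\in R$.*

*Proof* Let $A\in F(Z)$, and let $u\in Z$ have a support $Q\supseteq\operatorname{supp}\tau(j)$. By (2), $A\tau(j)\geq 0$ and $A_Q\succeq0$. Since $\tau(j)^\top A\tau(j)=0$, the vector $A\tau(j)$ vanishes on $Q$. Hence $A\in\mathcal L$.

Every $u\in R$ is a nonnegative combination of vertices $\tau(j)$ supported in $\operatorname{supp}u$. For these vertices, $\operatorname{supp}u\subseteq L(j)$. This gives the first two relations in (4). The left side of the third then equals $-2v^\top Au\le0$.

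If $w=u-v\ge0$, then (4) and copositivity give $w^\top Aw=0$ for all $A\in F(Z)$. Therefore $w\in R$. □

Call $S\subseteq P$ *free* if there are no distinct $u,v\in R$ with $u-v\in\mathbb R^S$. Equivalently, deleting the coordinates in $S$ is an injective map on $R$. Subsets of free sets are free. Let $\omega(Z)$ be the largest cardinality of a free set.

For $Z\neq\emptyset$, let $\operatorname{emb}Z$ be the least $d\ge0$ such that $Z$ is homeomorphic to a subset of $\mathbb R^d$. Put $\operatorname{emb}\emptyset:=-1$.

**Lemma 1** *Let $Z$ be an immobile set.*

1. *We have $\omega(Z)\le p-1-\operatorname{emb}Z$.*
2. *If $Z$ is nonempty and convex, then $S$ is free iff $\mathbb R^S\cap\operatorname{span}Z=\{0\}$, and every maximal free set has $p-1-\dim Z$ elements.*
3. *The vertices $\tau(j)$ have distinct supports, each of cardinality at most $\omega(Z)+1$.*

*Proof* 1. We may assume $Z\ne\emptyset$. Let $S$ be free and let $\varphi$ delete the coordinates in $S$. As $\varphi$ is injective on $R$, the map

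$$u\longmapsto \varphi(u)/\mathbf e^\top\varphi(u)$$

is well defined, continuous and injective on $Z$. Its values lie in a simplex of dimension $p-|S|-1$. Since $Z$ is compact, the map is an embedding, so $\operatorname{emb}Z\le p-|S|-1$.

2. Here $R-R=\operatorname{span}Z$. Thus $S$ is free iff the vectors $e_i$, $i\in S$, are linearly independent modulo $\operatorname{span}Z$. The quotient space has dimension $p-1-\dim Z$.

3. Let $\tau$ be a vertex with support $Q$, and let $w\in(R-R)\cap\mathbb R^Q$. For $A\in F(Z)$ we have $A_Q\succeq0$, $\tau^\top A\tau=0$ and $w^\top Aw\le0$. Hence the form of $A$ vanishes on the span of $\tau$ and $w$, and $\tau\pm\eta w\in R$ for small $\eta>0$. Since $\tau$ is a vertex, $w$ is a multiple of $\tau$. Consequently, no other vertex has support $Q$, and every proper subset of $Q$ is free. □

Let $\mathcal C$ be the convex cone generated by the matrices $zz^\top$ with $z\ge0$ and $\operatorname{supp}z$ free.

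**Lemma 2** *For every $t\in\mathbb R^p_+$, we have $tt^\top\in\mathcal C+\mathcal L^*$.*

*Proof* We use induction on the size of $S=\operatorname{supp}t$. If $S$ is free, there is nothing to prove. Otherwise, choose $u,v\in R$ with $0\ne w:=u-v\in\mathbb R^S$.

Suppose $w$ has components of both signs. Choose $\alpha,\beta>0$ such that $t'=t+\alpha w$ and $t''=t-\beta w$ are nonnegative and have supports strictly contained in $S$. Then

$$tt^\top=\frac{\beta}{\alpha+\beta}\,t't'^\top+\frac{\alpha}{\alpha+\beta}\,t''t''^\top-\alpha\beta\,ww^\top ,$$

and $-ww^\top\in\mathcal L^*$ by (4).

In the remaining case we may assume $w\ge0$, so $w\in R$ by Proposition 2. Choose $\beta>0$ such that $t'=t-\beta w$ is nonnegative and has a smaller support. By (4),

$$tt^\top-t't'^\top=\beta(wt'^\top+t'w^\top)+\beta^2ww^\top\in\mathcal L^*.$$

In both cases the induction hypothesis completes the argument. □

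## 3 Semidefinite Reformulations and Optimality Conditions

In SDP, a common kernel of the feasible matrices lowers the order of the constraint. The first theorem is a copositive counterpart of this fact.

**Theorem 1** *For every immobile set $Z$,*

$$F(Z)=\{A\in\mathcal L:\ A_S\text{ is copositive for every free }S\}. \tag{5}$$

*Hence a feasible problem (1) is equivalent to a problem in the same variables with finitely many linear constraints and copositive constraints of order at most $p-1-\operatorname{emb}T_{im}$.*

*Proof* The inclusion $\subseteq$ follows from Proposition 2. A matrix in the right side of (5) is nonnegative on $\mathcal C+\mathcal L^*$, so it is copositive by Lemma 2. Its form vanishes on $Z$ by (4). The last claim follows from $X=\mathcal A^{-1}(F(T_{im}))$ and Lemma 1. □

Some large blocks in (5) can be handled by the following known fact (cf. [4]).

**Lemma 3** *A copositive matrix of order $m$ with a positive semidefinite principal submatrix of order $m-1$ belongs to $\mathcal{SPN}^m$.*

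*Proof* Write its form as $s^\top Bs+2yb^\top s+\gamma y^2$, with $B\succeq0$ and $y$ scalar. For $y=1$ this quadratic function is nonnegative on the orthant, so it attains its minimum $\gamma_0\ge0$ there at some $s^0$. The optimality conditions give $\nu:=Bs^0+b\ge0$ and $\nu^\top s^0=0$. The form therefore equals

$$(s-ys^0)^\top B(s-ys^0)+2y\nu^\top s+\gamma_0y^2. \qquad\square$$

Consider the following condition on $Z$.

**Condition (C)** *For every free set $S$ with $|S|\ge5$, there is $u\in Z$ with $|S\setminus\operatorname{supp}u|\le1$.*

**Theorem 2** *An immobile set satisfying (C) is SDP-forcing, and*

$$F(Z)=\{A\in\mathcal L:\ A_S\in\mathcal{SPN}^{|S|}\text{ for every free }S\}. \tag{6}$$

*Condition (C) holds whenever $\operatorname{emb}Z\ge p-5$. In that case, (6) uses $O(p^4)$ semidefinite blocks of order at most four and $O(p^6)$ linear constraints.*

*Proof* Let $A\in F(Z)$ and let $S$ be free. If $|S|\le4$, then $A_S\in\mathcal{SPN}^{|S|}$ by (K1). If $|S|\ge5$, the same inclusion follows from (C), (2) and Lemma 3. Thus (5) gives (6).

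If $\operatorname{emb}Z\ge p-5$, then Lemma 1 gives $\omega(Z)\le4$ and $|J|=O(p^5)$. So (C) holds trivially, and the size bounds follow. □

The four cases listed in the introduction are instances of Theorem 2. Lemma 2 also sharpens the criterion of [12].

**Theorem 3** *Let $Z=T_{im}$. A point $x^0\in X$ is optimal in (1) iff (3) holds for a matrix*

$$\Omega=\sum_{S\text{ free}}W(S)+V,$$

*where $V\in\mathcal L^*$ and each $W(S)$ is completely positive and supported on $S\times S$. If $\operatorname{emb}T_{im}\ge p-5$, it is equivalent to require only that the matrices $W(S)$ be positive semidefinite and nonnegative. The criterion is then a semidefinite feasibility problem of size polynomial in $p$ and $n$.*

*Proof* *Necessity.* The matrix $\Omega$ from (K5) belongs to $\mathcal C+\mathcal L^*$ by Lemma 2.

*Sufficiency.* For $x\in X$, the matrix $\mathcal A(x)$ is copositive and lies in $\mathcal L$. Hence $c^\top(x-x^0)=\Omega\bullet\mathcal A(x)\ge0$.

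The remaining claims follow from (K1) and Lemma 1. □

As in [12], the immobile set is treated here as known.

## 4 Converse Results and the Classification of Faces

### 4.1 An Obstruction to Semidefinite Representability

**Lemma 4** *Let $F\subseteq\mathcal{COP}^p$ be a convex cone containing $0$. If every $G\in\mathcal G$ is the leading principal submatrix of some element of $F$, then $F$ is not SDR.*

*Proof* Suppose $F$ is SDR. Then so is the convex cone $E\subseteq\mathcal{COP}^5$ of its leading submatrices of order five, and so is

$$\mathcal{SPN}^5+\sum_{\Pi}\Pi E\,\Pi^\top,$$

where $\Pi$ runs over the permutation matrices. By (K3), this subcone of $\mathcal{COP}^5$ contains every extreme ray. As $\mathcal{COP}^5$ is closed and pointed, the two cones coincide. This contradicts (K2). □

We need two properties of $\mathcal G$. Choose unit vectors $g_1,\dots,g_5\in\mathbb R^2$ such that $g_{i+1}$ is $g_i$ rotated by $\pi+\theta_i$ for $i\le4$. Then $H_{ij}(\theta)=g_i^\top g_j$ for $|i-j|\le2$, while

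$$H_{14}(\theta)-g_1^\top g_4=\cos(\theta_4+\theta_5)+\cos(\theta_1+\theta_2+\theta_3)>0 .$$

Hence every $G\in\mathcal G$ satisfies

$$G_I\succeq0\quad\text{if $I$ consists of at most three consecutive integers}, \tag{7}$$

$$z^\top Gz\ge0\quad\text{if } z_5=0\text{ and }z_1z_4\ge0. \tag{8}$$

The next lemma is a special case of the completion theorem of Hogben, Johnson and Reams [10].

**Lemma 5** *Let $U_1,\dots,U_r$ be a partition of $P$, and let $S\subseteq P$. Let $G$ and $B_a$ be copositive matrices indexed by $S$ and $U_a$, respectively, which agree on $S\cap U_a$ for each $a$. Then some $A\in\mathcal{COP}^p$ has $A_S=G$ and $A_{U_a}=B_a$ for all $a$.*

*Proof* Set every unspecified entry equal to the largest diagonal entry. Let $t$ minimize $t^\top At$ over $T$ and have minimal support among the minimizers.

Suppose this support contains $i,j$ with $A_{ij}$ unspecified. The form is concave along $e_i-e_j$, so an endpoint of the corresponding segment in $T$ is a minimizer with a smaller support, which is impossible. Therefore $\operatorname{supp}t$ lies in $S$ or in a single $U_a$, and $t^\top At\ge0$. □

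### 4.2 Necessity of Condition (C)

We say that $Z$ *splits* if $P$ has a partition $U_1,\dots,U_r$ such that every point of $Z$ is supported in a single part, and each part has one of the following properties:

- **(a)** $Z_a:=Z\cap\mathbb R^{U_a}$ is convex and contains a point with support $U_a$;
- **(b)** $U_a$ contains no free set of two elements.

Any union of convex sets with pairwise disjoint supports splits: take these supports and the remaining singletons as the parts. This includes all convex immobile sets and the empty set.

**Theorem 4** *Let $Z$ be an immobile set, and suppose that $Z$ splits or $p\le6$. Then $Z$ is SDP-forcing iff it satisfies (C).*

*Proof* Sufficiency is Theorem 2. If $p\le6$ and $Z$ has at least two points, then (C) holds by that theorem. A set with at most one point splits. It thus suffices to show that $F(Z)$ is not SDR when $Z$ splits and some free set $S'$ violates (C).

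We have $|S'|\ge5$ and $|S'\setminus U_a|\ge2$ for each $a$. For a part of type (a) this follows from the violation of (C), and for type (b) from $|S'\cap U_a|\le1$. Hence $S'$ has a five-element subset $S$ with at most three elements in each part. Number the coordinates so that $S=\{1,\dots,5\}$ and each $I_a:=S\cap U_a$ consists of consecutive integers. All the sets $I_a$ are free.

Let $G\in\mathcal G$. For each $a$ we construct a copositive matrix $B_a$ on $U_a$ that extends $G_{I_a}$ and whose form vanishes on $Z\cap\mathbb R^{U_a}$.

- If $I_a=\emptyset$, take $B_a=0$.
- If $I_a=\{i\}$, then $e_i\notin Z$ because $I_a$ is free. So some $B\in F(Z)$ has $B_{ii}>0$. Take $B_a=(G_{ii}/B_{ii})B_{U_a}$.
- If $|I_a|\ge2$, the part has type (a). Then $\operatorname{span}Z_a\subseteq R-R$, so $\mathbb R^{I_a}\cap\operatorname{span}Z_a=\{0\}$. Choose a linear map $\Lambda:\mathbb R^{U_a}\to\mathbb R^{I_a}$ that vanishes on $Z_a$ and is the identity on $\mathbb R^{I_a}$. Take $B_a=\Lambda^\top G_{I_a}\Lambda$, which is positive semidefinite by (7).

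Lemma 5 gives $A\in F(Z)$ with $A_S=G$. By Lemma 4, $F(Z)$ is not SDR. □

**Corollary 1** *A nonempty convex immobile set $Z$ is SDP-forcing iff $\dim Z\ge p-5$ or some point of $Z$ has at most one zero component.*

*Proof* Each alternative implies (C). Suppose both fail, and let $K$ be the set of coordinates that vanish on all of $Z$. By convexity, some point of $Z$ has support $P\setminus K$, so $|K|\ge2$. The set $K$ is free. By Lemma 1, it lies in a free set with $p-1-\dim Z\ge5$ elements, and this set violates (C). □

For $p\ge6$, the simplex $\operatorname{conv}\{e_6,\dots,e_p\}$ is an immobile set with embedding dimension $p-6$ that is not SDP-forcing. Thus the threshold in Theorem 2 cannot be lowered.

### 4.3 Faces of the Copositive Cone

We now include non-exposed faces. By (K4), a face with the single zero $\tau\in T$ has the form

$$F(\tau,L):=\{A\in\mathcal{COP}^p:\ (A\tau)_i=0\ \ \forall i\in L\},\qquad \operatorname{supp}\tau\subseteq L\subseteq P.$$

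**Theorem 5** *Let $p\ge6$, and let $\tau$ have $k$ zero components. Then $F(\tau,L)$ is SDR iff one of the following holds:*

1. *$k\le1$;*
2. *$k=2$ and $L\ne\operatorname{supp}\tau$;*
3. *$k\in\{3,4\}$ and $L=P$.*

*Proof* Put $Q=\operatorname{supp}\tau$.

*Sufficiency.* It is enough to show that every $A\in F(\tau,L)$ belongs to $\mathcal{SPN}^p$, since the face is then a linear section of this cone. In case 1, apply (2) and Lemma 3.

In case 2, choose $l\in L\setminus Q$ and put $Q'=Q\cup\{l\}$. On $\mathbb R^{Q'}$ the form of $A$ is unchanged by adding multiples of $\tau$. For any $z\in\mathbb R^{Q'}$, one of the vectors $\pm z+\alpha\tau$ is nonnegative for large $\alpha$. Hence $A_{Q'}\succeq0$, and Lemma 3 applies.

In case 3 we have $A\tau=0$. Adding multiples of $\tau$ shows that the form of $A$, written as $s^\top A_Qs+2s^\top By+y^\top Cy$, is nonnegative for all $s\in\mathbb R^Q$ and $y\in\mathbb R^k_+$. Boundedness from below in $s$ implies $A_Q\succeq 0$ and $B=A_QY$ for some matrix $Y$. So the form equals

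$$(s+Yy)^\top A_Q(s+Yy)+y^\top(C-Y^\top A_QY)y.$$

Setting $s=-Yy$ shows that the last matrix is copositive. Its order is at most four, so (K1) applies.

*Necessity.* Three cases remain. If $k\ge5$, the face contains all copositive matrices supported on five fixed coordinates outside $Q$, and Lemma 4 applies. If $k=2$ and $L=Q$, then $F(\tau,L)=F(\{\tau\})$, and Corollary 1 applies.

Finally, let $k\in\{3,4\}$ and $L\ne P$. Number the coordinates so that $5\notin L$, $\tau_1=\tau_4=\tau_5=0$ and $\tau_6>0$. Put $U_1=P\setminus\{5\}$ and $U_2=\{5\}$. For $t\in\mathbb R^{U_1}$, define

$$\Lambda t:=\Big(t_1,\ t_2-\frac{\tau_2}{\tau_6}t_6,\ t_3-\frac{\tau_3}{\tau_6}t_6,\ t_4,\ 0\Big)^\top .$$

Let $G\in\mathcal G$. The matrix $B_1=\Lambda^\top G\Lambda$ is copositive by (8), agrees with $G$ on $\{1,2,3,4\}$, and annihilates $\tau$. Put $B_2=(G_{55})$. Lemma 5 gives a copositive matrix $A$ with leading submatrix $G$ and with $(A\tau)_i=0$ for all $i\ne5$. Thus $A\in F(\tau,L)$, and Lemma 4 applies. □

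**Corollary 2** *Every proper face of $\mathcal{COP}^5$ is SDR. A proper face of $\mathcal{COP}^6$ fails to be SDR iff it equals $F(\tau,L)$, where $s=|\operatorname{supp}\tau|$ and $L$ satisfy one of the conditions*

$$s=1;\qquad s\in\{2,3\}\text{ and }|L|\le5;\qquad s=|L|=4.$$

*Proof* By (K4), a proper face is a linear section of $F(Z)$, where its zero set $Z$ is nonempty. Theorem 2 applies if $p=5$, and also if $p=6$ and $Z$ has at least two points. Theorem 5 covers the remaining case. □

### 4.4 The Regularized Cone

The regularized primal and dual problems of [12] are posed over the cone

$$\mathcal K:=\{A\in\mathcal{COP}^p:\ A\tau(j)\ge0\ \ \forall j\in J\}$$

and its dual. For this larger cone the question has a complete answer in every order.

**Proposition 3** *The cone $\mathcal K$ is SDR iff every five-element subset of $P$ contains the support of some $\tau(j)$.*

*Proof* Assume the support condition, and let $A\tau(j)\ge0$ for all $j$. A vector $t\ge0$ with at least five positive components can be written as $t'+\beta\tau(j)$, where $\beta>0$ and $t'\ge0$ has a smaller support. Then $t^\top At\ge t'^\top At'$. By induction, $A$ is copositive iff its principal submatrices of order at most four are. Now apply (K1).

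Conversely, let a five-element set $S$ contain no such support. Let $N$ have zeros on $S\times S$ and ones elsewhere. All components of each $N\tau(j)$ are positive. Hence, for any copositive $B$ supported on $S\times S$, we have $B+\mu N\in\mathcal K$ for large $\mu$. So $\mathcal K$ projects onto $\mathcal{COP}^5$, and (K2) applies. □

## 5 Examples

**Example 1** In the example of [12, Section 4], $p=5$ and $T_{im}$ is the segment joining $\tau(1)=(e_1+e_5)/2$ and $\tau(2)=(e_4+e_5)/2$. By Lemma 1, a set is free iff it contains at most one of the coordinates $1,4,5$. The block $\mathcal A(x)_{\{1,4,5\}}$ is constant in that example, so the equations defining $\mathcal L$ hold identically. By (6), $x$ is feasible iff

$$\mathcal A(x)\tau(1)\ge0,\qquad\mathcal A(x)\tau(2)\ge0,$$

$$\mathcal A(x)_{\{1,2,3\}},\ \ \mathcal A(x)_{\{2,3,4\}},\ \ \mathcal A(x)_{\{2,3,5\}}\in\mathcal{SPN}^3 .$$

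This description is exact, although the feasible matrices include the Horn matrix $H(0)\notin\mathcal{SPN}^5$.

**Example 2** For $p\ge5$, let $Z$ be the zero set of $H(0)\oplus I_{p-5}$. It is the closed polygonal curve through the five linearly independent points $v_i=(e_i+e_{i+1})/2$, with indices modulo 5. The vectors $v_i$ and $v_i-v_{i+1}$ show that no pair in $\{1,\dots,5\}$ is free. Hence $Z$ splits and $\omega(Z)\le p-4$.

The set $\{1,6,\dots,p\}$ is free by Proposition 2, since $e_1\notin Z$. It violates (C) for $p\ge9$. By Theorem 4, $Z$ is SDP-forcing exactly when $p\le8$. Two conclusions follow.

- For $p=7$, this closed curve is SDP-forcing, whereas the segment of Example 1, placed in $\mathbb R^7$, is not. Both sets have dimension one, but their embedding dimensions differ.
- For $p=9$, we have $\dim\operatorname{conv}Z=p-5$, yet $Z$ is not SDP-forcing. So $\operatorname{emb}Z$ cannot be replaced by $\dim\operatorname{conv}Z$ in Theorem 2.

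## 6 Conclusions and an Open Case

Immobile indices lower the order of a copositive constraint by at least $1+\operatorname{emb}T_{im}$. When the remaining order is at most four, both the problem and its CQ-free optimality criterion become semidefinite. Condition (C) is always sufficient for an immobile set to be SDP-forcing. It is also necessary for $p\le6$ and for sets that split.

We have not classified arbitrary immobile sets for $p\ge7$, and we do not claim that (C) is necessary for them. A small undecided case is

$$Z=\Big\{\tfrac12(e_1+e_6),\ \tfrac12(e_6+e_7),\ \tfrac12(e_2+e_7)\Big\}\subset\mathbb R^7 .$$

Here $\{1,\dots,5\}$ is the only free set with more than four elements, and $A_{11}=A_{22}$ on $F(Z)$. By Theorem 1, $Z$ would be SDP-forcing if the section $\{B\in\mathcal{COP}^5:B_{11}=B_{22}\}$ were SDR. We do not know whether it is.

## References

1. Blekherman, G., Dey, S.S., Dunbar, A., Kocuk, B.: Copositive matrices with ordered off-diagonal entries. arXiv:2605.15970 (2026)
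2. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022)
3. Cottle, R.W., Habetler, G.J., Lemke, C.E.: On classes of copositive matrices. *Linear Algebra Appl.* **3**, 295–310 (1970)
4. Diananda, P.H.: On non-negative forms in real variables some or all of which are non-negative. *Proc. Cambridge Philos. Soc.* **58**, 17–25 (1962)
5. Dickinson, P.J.C.: A new certificate for copositivity. *Linear Algebra Appl.* **569**, 15–37 (2019)
6. Dickinson, P.J.C., Dür, M., Gijben, L., Hildebrand, R.: Scaling relationship between the copositive cone and Parrilo's first level approximation. *Optim. Lett.* **7**, 1669–1679 (2013)
7. Dickinson, P.J.C., Hildebrand, R.: Considering copositivity locally. *J. Math. Anal. Appl.* **437**, 1184–1195 (2016)
8. Hildebrand, R.: The extreme rays of the $5\times5$ copositive cone. *Linear Algebra Appl.* **437**, 1538–1547 (2012)
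9. Hildebrand, R.: Copositive matrices with circulant zero support set. *Linear Algebra Appl.* **514**, 1–46 (2017)
10. Hogben, L., Johnson, C.R., Reams, R.: The copositive completion problem. *Linear Algebra Appl.* **408**, 207–211 (2005)
11. Kostyukova, O.I., Tchemisova, T.V.: On equivalent representations and properties of faces of the cone of copositive matrices. arXiv:2012.03610 (2020)
12. Kostyukova, O.I., Tchemisova, T.V., Dudina, O.S.: Immobile indices and CQ-free optimality criteria for linear copositive programming problems. *Set-Valued Var. Anal.* **28**, 89–107 (2020)
13. Nishijima, M.: Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725 (2026)
14. Shaked-Monderer, N.: SPN graphs: when copositive = SPN. *Linear Algebra Appl.* **509**, 82–113 (2016)
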